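# The Statistical Query Dimension of $r$-Sparse Halfspaces Is at Most $n^{\epsilon r+O(1)}$ at Quasi-Polynomially Small Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (2014) asked how many $r$-sparse halfspaces on $n$ attributes can have all pairwise correlations at most $\gamma$ under a single distribution. This number governs the query complexity of attribute-efficient weak learning in the statistical query (SQ) model. Enumerating the supports gives an upper bound of about $n^r$. We show that the exponent can be divided by any constant. For every fixed $\epsilon>0$, every distribution on $\mathbb R^n$ and arbitrary real weights, the number is $O(n^{\epsilon r+2})$ for some $\gamma=2^{-\mathrm{polylog}(r\log n)}$. For fixed $r$ it is $O(n^{1+\epsilon})$ for some $\gamma=2^{-O((\log\log n)^{r-1})}$, and the exponent $1$ cannot be lowered. Corresponding bounds hold for learning to small error, provided that the SQ learner also receives unlabeled examples. The proof extends Forster's theorem from matrices of low rank to sums of a bounded number of matrices that have low rank on each block of rows. We bound the number of queries and do not bound running time.

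## Background

A halfspace $\mathsf{sign}(w\cdot x-\theta)$ on $\mathbb R^n$ is $r$-sparse if $w$ has at most $r$ non-zero entries. We write $\mathcal H_r$ for this class. Its VC dimension is $O(r\log n)$, so few examples suffice for a learner that can afford to try every support. The problem of attribute-efficient learning (Blum, 1992) is to avoid that search while keeping the number of examples small.

Over $\{0,1\}^n$, Winnow (Littlestone, 1987) does this for halfspaces with small integer weights. In general the weights must be as large as $r^{\Omega(r)}$ (Håstad, 1994). Running Winnow on an enlarged set of features helps for decision lists (Klivans and Servedio, 2006; Servedio et al., 2012). For general halfspaces, Feldman (2014, App. A) argues that this method needs $n^{\Omega(r)}$ features or $2^{\Omega(r)}$ examples. Over $\mathbb R^n$ the margin can be arbitrarily small, so Winnow gives no guarantee even for constant $r$.

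Two earlier results are closest to ours. Sherstov (2008) deduced from Forster's theorem (2002) that halfspaces in $\mathbb R^k$ have SQ dimension $O(k^2)$ under every distribution. Applied to each support, this bounds the size of a nearly orthogonal subset of $\mathcal H_r$ by $n^r\mathrm{poly}(r)$. We know of no published bound that improves this exponent by a constant factor for arbitrary distributions and weights, at correlation $n^{-o(1)}$.

Kelner et al. (2023) study the linear version of the question. They ask for a small dictionary that correlates with every $r$-sparse vector under a given covariance. For constant $r$ and arbitrary covariance they obtain size $O(n^{r-1/2})$ at correlation $\Omega(1/\log n)$, along with an algorithm.

Other work on sparse regression uses meet-in-the-middle search (Price et al., 2022) or assumes a random support (Chandrasekaran et al., 2025). For distribution-free agnostic learning of sparse halfspaces with correlational queries, Gollakota et al. (2020) prove a lower bound of $(n/r)^{\Omega(r)}$ queries. Our labels are noiseless.

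## Attribute-efficient Statistical Query Learning

An SQ learner (Kearns, 1998) submits a function $\phi(x,y)$ with values in $[-1,1]$. It receives $\mathbf E_{x\sim\mathcal D}[\phi(x,f(x))]$ up to an additive error $\tau$, where $f$ is the target. The tolerance $\tau$ stands in for a sample of size about $1/\tau^2$. Feldman (2014) introduced the following parameter, which extends one of Blum et al. (1994).

**Definition 1** *SQ-DIM$(\mathcal C,\gamma)$ is the largest $m$ for which there are a distribution $\mathcal D$ and functions $f_1,\dots,f_m\in\mathcal C$ with $|\mathbf E_{\mathcal D}[f_if_j]|\le\gamma$ for all $i\ne j$.*

He showed that, for every known $\mathcal D$, this many queries of tolerance $\gamma/8$ suffice to reach accuracy $1/2+\gamma/4$. He asked whether SQ-DIM$(\mathcal H_r,\gamma)=n^{O(1)}$ over $\{0,1\}^n$ for some $\gamma=(r\log n)^{-O(1)}$. He also asked for any non-trivial trade-off between $\gamma$ and the dimension.

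## SQ complexity

We prove such a trade-off over $\mathbb R^n$, and hence over $\{0,1\}^n$. Throughout, $\log$ has base $2$, $n\ge2$ and $1\le r\le n$.

**Theorem 2** *For every integer $t\ge1$ and every $\epsilon>0$ there is a constant $C$ such that, for all $n$ and $r$,*
$$\text{SQ-DIM}(\mathcal H_r,\gamma)\le C\,n^{(1+\epsilon)\lceil r/t\rceil},\qquad\text{where }\ \gamma=(2r)^{-C\log^{t-1}(2r\log n)}.$$

Taking $t=r$, a large constant $t$, and a slowly growing $t$ gives the three parts of the next statement.

**Corollary 3**

1. *For fixed $r$ and $\epsilon>0$, SQ-DIM$(\mathcal H_r,\gamma)=O(n^{1+\epsilon})$ for some $\gamma=2^{-O((\log\log n)^{r-1})}$.*
2. *For fixed $\epsilon>0$ and all $r$, SQ-DIM$(\mathcal H_r,\gamma)=O(n^{\epsilon r+2})$ for some $\gamma=2^{-O(\log^{\lceil 2/\epsilon\rceil}(2r\log n))}$.*
3. *If $r\ge\log n$ and $n\to\infty$, then SQ-DIM$(\mathcal H_r,\gamma)=n^{o(r)}$ for some $\gamma=2^{-r^{o(1)}}$.*

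The first part is nearly tight in the number of functions, since the $n$ dictators are orthogonal on the uniform cube. The third part shows that the trade-off described above for Winnow does not hold for SQ dimension. At $r=\log n$ it gives $n^{o(r)}$ queries of tolerance $n^{-o(1)}$.

Theorem 2 also bounds the dictionaries of Kelner et al. (2023). Under $N(0,\Sigma)$, two linear forms with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$, which is at most $|\rho|$ in absolute value. A maximal set of $r$-sparse forms with positive variance and pairwise correlations at most $\gamma$ is therefore a dictionary at correlation $\gamma$, of the size given in Theorem 2. For fixed $r$ this size is $O(n^{1+\epsilon})$ for every $\Sigma$.

The bound extends from weak learning to learning with small error.

**Theorem 4** *For every $t\ge1$ and $\epsilon>0$ there is a constant $C$ with the following property. Let $\alpha\in(0,1/2]$ and*
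$$\tau=\alpha^C(2r)^{-C\log^{t-1}(2r\log(n/\alpha))}.$$
*A computationally unbounded learner can learn $\mathcal H_r$ to error $\alpha$ under every distribution, with probability $0.99$. It uses $\mathrm{poly}(r\log n/\tau)$ unlabeled examples and at most $n^{(1+\epsilon)\lceil r/t\rceil}/\tau$ statistical queries of tolerance $\tau$.*

Both theorems follow (in App. D) from a statement about sign matrices. After the support of a halfspace is cut into $t$ parts, its linear form has the following shape.

**Definition 5** *A finite set $\Omega$ of functions $X\to\{-1,1\}$ has a $(t,N,k)$-representation if there are maps $i_a:\Omega\to[N]$, $u_a:\Omega\to\mathbb R^k$ and $g_a:[N]\times X\to\mathbb R^k$, for $a\in[t]$, such that*
$$f(x)\sum_{a=1}^t\big\langle u_a(f),\,g_a(i_a(f),x)\big\rangle>0\qquad\text{for all }f\in\Omega,\ x\in X.$$

**Theorem 6** *For every $t\ge1$ and $\epsilon\in(0,1)$ there is a constant $C\ge3$ with the following property. Let $\Omega_0$ be a set of $m\ge4$ functions with a $(t,N,k)$-representation. Let $\mathcal D$ be a distribution on $X$, and let $\psi:X\to[-1,1]$ and $\alpha\in(0,1/2]$ satisfy $\Pr_{\mathcal D}[|\psi|\le1-\alpha]\ge\alpha$. Put*
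$$\Gamma=\alpha^{-C}(2k)^{C(\log\log m)^{t-1}}.$$
*If $m^{1-\epsilon}\ge N\Gamma$, then some distinct $f,f'\in\Omega_0$ satisfy $|\mathbf E_{\mathcal D}[(f-\psi)(f'-\psi)]|\ge1/\Gamma$.*

Forster's theorem and the pigeonhole principle give such a conclusion for about $N^t$ functions. Theorem 6 needs little more than $N$.

The difficulty is that the $t$ terms can cancel to arbitrary precision, so the sum need not correlate with any one term. The proof has three steps.

1. We pass to a subfamily and refine its partitions, so that all strong dependence among the indices $i_a$ is captured by common coarsenings (App. A).
2. We show that, within a cell of such a coarsening, the new cancellations form a space of small dimension. A fixed point argument rescales the concepts so that none of these spaces is concentrated on a few concepts (App. B).
3. We show that every sign pattern correlates with one of these spaces (App. C).

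The rescaling is modeled on Forster's isotropic position. The passage from small-set expansion to a bound on the number of large eigenvalues follows Arora et al. (2015). We combine it with the standard iteration of hypercontractive estimates (see Diaconis and Saloff-Coste, 1996). Bounding the dimension of a space of dependencies through weak pairwise overlaps is in the spirit of Barak et al. (2011). The removal of exceptional cells resembles the trimming argument of Impagliazzo and Williams (2010). The learner in Theorem 4 uses the update rule of Feldman (2012).

We do not settle Feldman's question in its polynomial form. We also do not know how to find our queries efficiently.

**Problem 7** *For every fixed $\epsilon>0$, can $\mathcal H_r$ be PAC learned to constant error in time $n^{\epsilon r+O(1)}$ from $2^{\mathrm{polylog}(r\log n)}$ examples?*

## Appendix A. Regularizing the Family

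In Appendices A–C, implicit constants depend only on $t$ and $\epsilon$. The letters $S,T,U$ denote non-empty subsets of $[t]$, and $\ell=\log\log m\ge1$.

Finite sets carry the uniform probability measure $\mu$, and $\mu_Y$ is this measure conditioned on $Y$. The norm $\|\cdot\|$ is the $L_2$ norm or the corresponding operator norm. For a partition $\mathcal P_S$, we write $\mathcal P_S(f)$ for the cell containing $f$ and $P_S$ for the operator that averages over cells.

For $\varphi\ge0$ and $\sigma>1/p$, Markov's inequality gives
$$\int_0^\infty\mu(\varphi>z)^\sigma\,dz\le\frac{\sigma p}{\sigma p-1}\|\varphi\|_p.\tag{1}$$

**Lemma 8** *Let $|\Omega_0|=m\ge N$ and $i_1,\dots,i_t:\Omega_0\to[N]$. There are a non-empty $\Omega\subseteq\Omega_0$ and partitions $\mathcal P_S$ of $\Omega$ with the following properties.*

1. *Each $i_a$ is constant on the cells of $\mathcal P_{\{a\}}$, and $\mathcal P_S$ refines $\mathcal P_T$ whenever $S\subseteq T$.*
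2. *Every cell has at least $m^{1-\epsilon}/(e^{3t}N)$ elements.*
3. *There are $K\ge1$ and $\eta\in(0,1)$, depending only on $t$ and $\epsilon$, such that for all $S,T$ and all $g\ge0$,*
$$\|P_TP_Sg\|\le K\|g\|^{1-\eta}\|P_{S\cup T}\,g\|^\eta.\tag{2}$$

**Proof** Put $b=\lceil m/N\rceil$, $\kappa=\epsilon2^{-t}$ and $\eta=\kappa/(4t)$. Consider all subsets $\Omega$ and partitions that satisfy property 1 and in which every cell of every $\mathcal P_{\{a\}}$ has at most $b$ elements. Choose them to maximize
$$\Psi=\sum_{f\in\Omega}\Big(2t+\epsilon\ln m+\sum_{a}\ln\frac{|\mathcal P_{\{a\}}(f)|}{b}-\kappa\sum_{|S|\ge2}\ln|\mathcal P_S(f)|\Big).$$

The maximum is positive. To see this, take $\Omega=\Omega_0$, split the fibers of each $i_a$ into at most $2N$ cells of size at most $b$, and let the other partitions be trivial. By convexity, the average of $\ln(|\mathcal P_{\{a\}}(f)|/b)$ is at least $-\ln4$. The last term of the summand is at least $-\epsilon\ln m$. In particular, the maximizing $\Omega$ is non-empty.

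For property 2, fix $f$ and let $s_a=|\mathcal P_{\{a\}}(f)|$. Since $0\le s\ln s-(s-1)\ln(s-1)\le1+\ln s$, deleting $f$ lowers $\Psi$ by at most
$$3t+\epsilon\ln m+\sum_a\ln(s_a/b).$$
By maximality this quantity is non-negative. Every $s_a$ is at most $b$, so every $s_a$ is at least $be^{-3t}m^{-\epsilon}$. The cells of the other partitions are unions of such cells.

For property 3, let $U=S\cup T$. If one of $S,T$ contains the other, then $P_TP_S=P_U$ and (2) is immediate. Otherwise fix a cell $Y\in\mathcal P_U$. Let $A\subseteq Y$ be a union of $\mathcal P_S$-cells and $B\subseteq Y$ a union of $\mathcal P_T$-cells, with $I=A\cap B$ non-empty.

For every $V\subseteq U$, split the cells of $\mathcal P_V$ according to membership in $I$. This preserves the constraints. Splitting a cell of size $s$ in proportions $x$ and $1-x$ lowers $\sum_f\ln|\mathcal P_V(f)|$ by $sH(x)$, where $H$ is binary entropy in nats.

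For $V=U$ the decrease is at least $|I|\ln(|Y|/|I|)$. For $V=\{a\}$ with $a\in S$, concavity bounds the total decrease by
$$|A|H(|I|/|A|)\le|I|\ln(e|A|/|I|).$$
The same holds with $B$ for $a\in T$. All other changes can only increase $\Psi$. Since $|A|,|B|\ge|I|$, maximality gives
$$\kappa\ln\frac{|Y|}{|I|}\le t\ln\frac{e|A||B|}{|I|^2}.$$
Rearranging, we obtain
$$\mu_Y(A\cap B)\le e\big(\mu_Y(A)\mu_Y(B)\big)^{1/2+\eta}.$$

Apply this to the level sets of $P_Sg$ and $P_TP_Sg$, integrate, and use (1) with $1/p=(1+\eta)/2$. With all norms taken on $Y$,
$$\|P_TP_Sg\|_2^2=\langle P_Sg,P_TP_Sg\rangle\le O(1)\|g\|_p^2\le O(1)\|g\|_2^{2(1-\eta)}\|g\|_1^{2\eta}.$$
Averaging over $Y$ and applying Hölder's inequality proves (2). ■

We fix this $\Omega$ and these partitions. Induction on $j$, applied to $P_{S_1}g$, extends (2) to longer products. For $g\ge0$,
$$\|P_{S_j}\cdots P_{S_1}g\|\le K^j\|g\|^{1-\eta^j}\|P_{S_1\cup\dots\cup S_j}\,g\|^{\eta^j}.\tag{3}$$

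The next lemma lets us discard a small set without leaving any cell badly damaged.

**Lemma 9** *There is $C'=O(1)$ such that the following holds for all $\lambda\in(0,1/2]$. If $\mu(B)\le\lambda^{C'}$, then there is a non-empty $G\subseteq\Omega\setminus B$ such that $\mu_Y(G)\ge1-\lambda$ for every cell $Y$, of any $\mathcal P_S$, that meets $G$.*

**Proof** Put $\lambda_1=\lambda$ and $w_j=\prod_{i\le j}(\lambda_i/4^{t+1})$, with $w_0=1$. Let $\lambda_{j+1}\le\lambda_j$ be the largest value for which
$$(2^tK/\lambda_j)^2\lambda_{j+1}^\eta\le2^{-t-2}w_j.$$
All of these numbers are at least $\lambda^{O(1)}$.

Start with $B^*=B$. While some cell $Y\in\mathcal P_T$ has $\lambda_{|T|}<\mu_Y(B^*)<1$, choose one with $|T|$ largest. Add it to $B^*$ and to an initially empty set $D_T$. At the end let $G=\Omega\setminus B^*$. We only need to show that $\mu(B^*)<1$.

Just before $Y\in\mathcal P_T$ is added, it is disjoint from every $D_S$ with $S\supseteq T$. So either $B$ or some $D_S$ with $S\not\supseteq T$ has density above $2^{-t}\lambda_{|T|}$ in $Y$. Charge $Y$ to that set. The $\mathcal P_T$-cells charged to a set have total measure at most $2^t/\lambda_{|T|}$ times its final measure.

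We need a better bound when $S$ and $T$ are incomparable. Let $U=S\cup T$ and fix $Y'\in\mathcal P_U$. Let $I$ be the set $D_S\cap Y'$ at the last time a $\mathcal P_T$-cell in $Y'$ is charged to $D_S$. At that time $Y'$ was not contained in $B^*$ and was not eligible to be added. Hence $\mu_{Y'}(I)\le\lambda_{|U|}$.

By (2), $\|P_T1_I\|^2\le K^2\lambda_{|U|}^\eta\,\mu(I)$. On every $\mathcal P_T$-cell in $Y'$ charged to $D_S$ we have $P_T1_I>2^{-t}\lambda_{|T|}$. Markov's inequality and a sum over $Y'$ now give, for the final measures $x_T=\mu(D_T)$,
$$x_T\le\frac{2^t}{\lambda_{|T|}}\Big(\mu(B)+\sum_{S\subsetneq T}x_S\Big)+\sum_{S\text{ incomparable to }T}\Big(\frac{2^tK}{\lambda_{|T|}}\Big)^2\lambda_{|S\cup T|}^\eta\,x_S.$$

Put $y=\sum_Tw_{|T|}x_T$. In the last sum $|S\cup T|>\max(|S|,|T|)$, so our choice of parameters gives $w_{|T|}x_T\le2^{-t-2}(\mu(B)+y)$. Summing over $T$ yields $y\le\mu(B)/3$. Thus $\mu(B^*)\le2\mu(B)/w_t$, which is less than $1$ when $C'$ is large enough. ■

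## Appendix B. The Spaces of Cancellations

Let $d=1+tk$, and consider functions from $\Omega$ to $\mathbb R^d$. We write $|v|$ for the pointwise Euclidean length of such a function. An operator $M$ on these functions is a matrix of $d\times d$ blocks $M(f,f')$.

A *system* is a tuple of subspaces $E_1,\dots,E_t$, where $E_a$ is closed under multiplication by indicators of $\mathcal P_{\{a\}}$-cells. Put $E_U=\sum_{a\in U}E_a$, and let $Q_U$ be the orthogonal projection onto $E_U$.

We use constants that depend only on $t$. Let $c_1=1$, and for $j\ge2$ let
$$b_j=1+2^{t+2}c_{j-1}^{-1/2},\qquad\zeta_j=\frac1{4tb_j^t},\qquad c_j=(\zeta_j/b_j)^2.$$
Define operators recursively by
$$A_U^-=\sum_{T\subsetneq U}M_T^2,\qquad M_U=\big(Q_U-A_U^-/c_{|U|}\big)_+,\qquad A_U=A_U^-+M_U^2,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Thus $M_{\{a\}}=Q_{\{a\}}$. For larger $U$, the operator $M_U$ picks out the directions in $E_U$ that the earlier operators reach only through cancellation.

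Each $M_U$ satisfies $0\preceq M_U\preceq Q_U$ and is block diagonal with respect to $\mathcal P_U$. For $|U|\ge2$, the operator $A_U^-$ is positive definite on $E_U$ and zero on its orthogonal complement. Since $z+(1-z/c)_+^2\ge c/4$ for $z\ge0$ and $c\le1$,
$$\frac{c_{|U|}}4\,Q_U\preceq A_U\preceq2^tQ_U.\tag{4}$$

Define the *leverage* of $f$ by $\mathrm{lev}_U(f)=|\mathcal P_U(f)|\cdot\mathrm{tr}\,M_U(f,f)$. If $\mathrm{lev}_U\le L$ everywhere, then positive semidefiniteness gives
$$\|M_U(f,f')\|\le L\,P_U(f,f'),\qquad\text{and hence}\qquad|M_Uv|\le L\,P_U|v|.\tag{5}$$

**Lemma 10** *Suppose that all functions of a system vanish outside $Z\subseteq\Omega$. Let $|U|\ge2$ and $L\ge2k$, and suppose that $\mathrm{lev}_T\le L$ everywhere for all $T\subsetneq U$. Then $\sum_f\mathrm{lev}_U(f)\le L^{O(\ell)}|Z|$.*

**Proof** Let $j=|U|$. Fix a cell $Y\in\mathcal P_U$, and restrict all functions, operators and norms to $Y$. It suffices to show that $\mathrm{tr}\,M_U\le L^{O(\ell)}\mu_Y(Z)$.

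For a tuple of functions $v=(v_T)_{T\subsetneq U}$, put $\Phi v=\sum_TM_Tv_T$. Then $\Phi\Phi^*=A_U^-$. Take the span of the eigenvectors of $A_U^-$ with eigenvalues in $(0,c_j)$, and let $\mathcal N$ be its image under $\Phi^*$. We have $\mathrm{tr}\,M_U\le\dim\mathcal N$. Every $v\in\mathcal N$ vanishes outside $Z$ and satisfies $\|\Phi v\|\le\sqrt{c_j}\,\|v\|$.

*Step 1: an operator that nearly fixes $\mathcal N$.* For $a\in U$, let $\Pi_a$ keep the coordinates $T$ that contain $a$ and set the others to zero. Put $\Phi_a=\Phi(I-\Pi_a)$, so that $\Phi_a\Phi_a^*=A_{U\setminus\{a\}}$.

Choose a polynomial $\pi$, depending only on $t$ and $j$, with $|z\pi(z)-1|\le\zeta_j$ on $[c_{j-1}/4,2^t]$. Define
$$V_a=\Phi_a^*\,\pi(A_{U\setminus\{a\}}),\qquad J_a=\Pi_a-V_a\Phi\Pi_a.$$
By (4), $\|V_a\|\le4c_{j-1}^{-1/2}\le b_j$ and $\|J_a\|\le b_j$.

For $v=\Phi^*y\in\mathcal N$ we have $(I-\Pi_a)v=\Phi_a^*y$. Therefore
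$$J_av-v=\Phi_a^*\big(\pi(A_{U\setminus\{a\}})A_{U\setminus\{a\}}-I\big)y-V_a\Phi v.$$
By (4), the first term has norm at most $\zeta_j\|\Phi_a^*y\|\le\zeta_j\|v\|$. The second has norm at most $b_j\sqrt{c_j}\,\|v\|=\zeta_j\|v\|$. Let $J=\prod_{a\in U}J_a$, in any order. Telescoping gives
$$\|Jv-v\|\le2t\,b_j^{t-1}\zeta_j\|v\|\le\|v\|/2\qquad\text{for all }v\in\mathcal N.\tag{6}$$

*Step 2: $J$ is dominated by an expanding operator.* Expand the product that defines $J$. The term $\prod_a\Pi_a$ vanishes, because no proper subset of $U$ contains all of $U$.

In every other term, each run of consecutive factors $\Pi_a$ has $\Phi$ immediately on its left or some $\Phi_{a'}^*$ immediately on its right. That neighbor contributes a factor $M_T$ with $T$ containing every index $a$ of the run. So each $(T,T')$ entry of $J$ is a linear combination of products $M_{T_1}\cdots M_{T_i}$ with $T_1\cup\dots\cup T_i=U$. The number of products, their lengths and their coefficients are all $O(1)$.

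Let $W$ be the average of $P_{T_1}\cdots P_{T_i}$ over all sequences of proper subsets with union $U$, up to that length. It is a symmetric stochastic matrix. By (5), for some $\Lambda=L^{O(1)}$,
$$\|J(f,f')\|\le\Lambda\,W(f,f').\tag{7}$$
By (3), there is a constant $\theta>0$ such that
$$\|Wg\|_2\le O(1)\|g\|_2^{1-\theta}\|g\|_1^\theta\qquad\text{for all }g\ge0.\tag{8}$$

*Step 3: $Z$ is dense.* We may assume that $\mathcal N$ contains a non-zero $v$. Its length $g=|v|$ satisfies $\|g\|_1\le\mu_Y(Z)^{1/2}\|g\|_2$. So (6)–(8) give $1/2\le O(\Lambda)\mu_Y(Z)^{\theta/2}$, that is, $\mu_Y(Z)\ge L^{-O(1)}$.

*Step 4: $\mathcal N$ has small dimension.* Apply (8) to the level sets of a function and use (1). This shows that $\|W\|_{p\to2}=O(1)$ for some constant $p\in(1,2)$. By duality, $\|W\|_{2\to2\rho}\le K'$ for constants $\rho>1$ and $K'\ge1$.

For $g\ge0$ and $u\ge1$, Jensen's inequality gives $(Wg)^u\le W(g^u)$. Hence $\|W\|_{2u\to2\rho u}\le K'$. Choose an integer $s=O(\ell)$ with $2\rho^s\ge\log m$. Since $|Y|\le m$,
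$$\mathrm{tr}\,W^{2s}\le\|W^s\|_{2\to\infty}^2\le4\|W^s\|_{2\to2\rho^s}^2\le4(K')^{2s}.$$
By (6), $J^*J$ has at least $\dim\mathcal N$ eigenvalues that are at least $1/4$. Using (7), we conclude that
$$\dim\mathcal N\le4^s\,\mathrm{tr}(J^*J)^s\le4^s\cdot2^td\cdot\Lambda^{2s}\,\mathrm{tr}\,W^{2s}\le L^{O(\ell)}.$$
Together with Step 3, this proves the lemma. ■

We now define the system that we will use. Fix $\xi>0$ and the vectors $u_a(f)\in\mathbb R^k$. Let $\omega:\Omega\to(0,\infty)$ be weights. Given functions $h_a:\Omega\to\mathbb R^k$ that are constant on $\mathcal P_{\{a\}}$-cells, form
$$p(f)=\omega(f)\Big(\sum_a\langle u_a(f),h_a(f)\rangle,\ \xi h_1(f),\ \dots,\ \xi h_t(f)\Big)\in\mathbb R^d.\tag{9}$$
Let $E_a(\omega)$ consist of the functions (9) in which $h_{a'}=0$ for all $a'\ne a$. The last $tk$ coordinates ensure that $p(f)$ determines every $h_a(f)$.

**Lemma 11** *There are weights $\omega$ for which all leverages of this system are at most $L=(2k)^{O(\ell^{t-1})}$. The bound does not depend on $\xi$ or on the vectors $u_a(f)$.*

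**Proof** Choose $q=O(\ell)$, with $q\ge1$, so that the bound in Lemma 10 is at most $2^{-t}L^q|Z|$ for all $L\ge2k$. Define the score
$$\sigma_\omega(f)=\max_U\ \mathrm{lev}_U(f)^{1/q^{|U|-1}}.$$
It is bounded and continuous in $\omega$, and it is unchanged when $\omega$ is multiplied by a constant. It suffices to find $\omega$ with $\max_f\sigma_\omega(f)\le2^tk$. Suppose that there is none.

For $R>0$, let $\Delta_R$ be the simplex of vectors $z\in\mathbb R_{\ge0}^\Omega$ with sum $R$. Map $z$ to the point of $\Delta_R$ nearest to $z+\sigma_{e^{-z}}$. By Brouwer's theorem this map has a fixed point $z_R$. The optimality condition for the nearest point shows that every $f$ with $z_R(f)>0$ has maximal score.

Normalize the weights as $\omega_R=\exp(\max z_R-z_R)$, and let $R\to\infty$. Along a subsequence, each $\omega_R(f)$ converges in $[1,\infty]$, each projection $Q_U$ converges, and the maximal score converges to some $\nu\ge2^tk$.

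Let $Z$ be the set on which the limit $\omega_\infty$ is finite. It is non-empty because $\min\omega_R=1$. Since $\max z_R\to\infty$, every $f\in Z$ eventually has $z_R(f)>0$. The score of every $f\in Z$ therefore tends to $\nu$.

Define a new system $E'$ by (9) with weights $\omega_\infty$, allowing $h_a$ to be non-zero only on cells contained in $Z$. Its functions are taken to be zero outside $Z$. Let $E_U^\infty$ be the range of the limit of $Q_U$. Clearly $E_U'\subseteq E_U^\infty$.

Conversely, suppose that $p_R\in E_U(\omega_R)$ converges to $p$. By the last $tk$ coordinates of (9), its coefficients $h_a$ tend to zero on every cell that meets $\Omega\setminus Z$, and they converge on all other cells. So $1_Zp\in E_U'$.

It follows that $E_U^\infty$ is the orthogonal sum of $E_U'$ and a space of functions that vanish on $Z$. The recursion defining $M_U$ is continuous in the projections and respects this splitting. Hence, in the system $E'$, every point of $Z$ has score exactly $\nu$, and every other point has score $0$.

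Put $L_j=\nu^{q^{j-1}}$, so that $\mathrm{lev}_T\le L_{|T|}$ in $E'$. For $|U|\ge2$, Lemma 10 shows that the average of $\mathrm{lev}_U$ over $Z$ is at most $2^{-t}L_{|U|}$. For $U=\{a\}$, the space $E_a'$ has dimension $k$ on each cell inside $Z$ and is zero on the other cells. So the average is at most $k\le2^{-t}L_1$.

For each of the $2^t-1$ sets $U$, then, at most a $2^{-t}$ fraction of $Z$ has $\mathrm{lev}_U\ge L_{|U|}$. Some point of $Z$ must have score below $\nu$, which is a contradiction. ■

## Appendix C. Proof of Theorem 6

The next lemma turns the linear structure into a statement about signs. It makes no assumption on how the magnitude of $p$ varies over $\Omega$.

**Lemma 12** *Suppose that all leverages of a system are at most $L$, where $L\ge2$. Let $p\in E_{[t]}$ be nowhere zero and let $\alpha\in(0,1]$. Suppose that $F:\Omega\to\mathbb R^d$ satisfies $|F|\le1$ and $\langle F(f),p(f)\rangle\ge\alpha|p(f)|$ for all $f$. Then*
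$$\sum_S\|M_SF\|^2\ge(\alpha/L)^{O(1)}.$$

**Proof** Put $K_1=2c_t^{-1/2}$. By (4), every $p'\in E_{[t]}$ can be written as $\sum_TM_Tv_T$ with $\|v\|\le K_1\|p'\|$.

Put $\beta_1=1/(2^{t+1}K_1L)$. Choose $\beta_1\ge\beta_2\ge\dots\ge\beta_t$ and then $\lambda$, all at least $(\alpha/L)^{O(1)}$, so that
$$2^{t+1}K_1L\cdot K\beta_{j+1}^\eta<\alpha\beta_j^2\quad(j<t),\qquad2^{t+1}K_1L\cdot3\sqrt\lambda<\alpha\beta_t^2.\tag{10}$$
Let $B$ be the set of points at which $|M_SF|>\lambda$ for some $S$. It suffices to show that $\mu(B)>\lambda^{C'}$. Suppose otherwise, and take $G$ from Lemma 9. Scale $p$ so that $g=1_G|p|$ has $\|g\|=1$.

*A small representation on $G$.* Choose $v$ of least norm such that $p'=\sum_TM_Tv_T$ agrees with $p$ on $G$. By minimality, $v_T$ vanishes on every $\mathcal P_T$-cell that misses $G$. In the remaining cells, the complement of $G$ has density at most $\lambda$. So (5) gives
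$$\|p'\|\le1+2^tL\sqrt\lambda\,\|v\|.$$
Minimality also gives $\|v\|\le K_1\|p'\|$. By (10), it follows that $\|v\|\le2K_1$.

*Choosing a partition.* By (5), $g\le L\sum_TP_T|v_T|$. Hence
$$1=\|g\|^2\le2K_1L\sum_T\|P_Tg\|,$$
and some $T$ has $\|P_Tg\|\ge\beta_1$. Choose $S$ maximal under inclusion subject to $\|P_Sg\|\ge\beta_{|S|}$. Put $w=P_Sg$, so that $w\ge0$ and $\|w\|\le1$. Then
$$\alpha\beta_{|S|}^2\le\alpha\langle w,g\rangle\le\langle w1_GF,p\rangle=\sum_T\langle w1_GF,M_Tv_T\rangle.\tag{11}$$

*Terms with $T\not\subseteq S$.* By (5), (2) and the maximality of $S$, such a term is at most
$$L\|P_TP_Sg\|\,\|v_T\|\le2K_1L\cdot K\beta_{|S|+1}^\eta.$$

*Terms with $T\subseteq S$.* Here $w$ is constant on each cell $Y\in\mathcal P_T$, and only cells that meet $G$ contribute. We have $|M_TF|\le\lambda$ on $G$ and $|M_TF|\le L$ everywhere. Since $M_T$ is a contraction, in the norm of such a cell
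$$\|M_T(1_GF)\|\le\|M_TF\|+\sqrt\lambda\le\lambda+L\sqrt\lambda+\sqrt\lambda\le3L\sqrt\lambda.$$
By the Cauchy–Schwarz inequality, the term is at most $3L\sqrt\lambda\,\|w\|\|v_T\|\le2K_1L\cdot3\sqrt\lambda$.

By (10), every term in (11) is less than $2^{-t}\alpha\beta_{|S|}^2$. There are fewer than $2^t$ terms, which is a contradiction. ■

**Proof of Theorem 6** Apply Lemma 8 to the maps $i_a$ of the representation. Every resulting cell has at least $e^{-3t}\Gamma$ elements.

Only finitely many sign patterns $(f(x))_{f\in\Omega}$ occur. Fix one representative point for each pattern, and write $\bar x$ for the representative of $x$. Let $p_x$ be the function (9) with $h_a(f)=g_a(i_a(f),\bar x)$. Its first coordinate is non-zero and has sign $f(x)$.

Choose $\xi$ so small that this coordinate always has absolute value at least $|p_x(f)|/2$. This condition does not involve $\omega$. Now choose $\omega$ and $L\ge2$ by Lemma 11.

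Define $F_x(f)=\big(\tfrac12(f(x)-\psi(x)),0,\dots,0\big)$. If $|\psi(x)|\le1-\alpha$, then $\langle F_x(f),p_x(f)\rangle\ge\frac\alpha4|p_x(f)|$ for all $f$. Such points $x$ have probability at least $\alpha$, so Lemma 12 gives
$$\sum_S\mathbf E_{\mathcal D}\|M_SF_x\|^2\ge(\alpha/L)^{O(1)}.$$

Suppose that $|\mathbf E_{\mathcal D}[(f-\psi)(f'-\psi)]|<1/\Gamma$ for all $f\ne f'$. Using $M_S^2\preceq M_S$ and (5), we get
$$\mathbf E_{\mathcal D}\|M_SF_x\|^2\le\frac L{4|\Omega|}\sum_{f,f'}P_S(f,f')\,\big|\mathbf E_{\mathcal D}[(f-\psi)(f'-\psi)]\big|\le\frac{L(e^{3t}+1)}\Gamma.$$
Here the terms with $f=f'$ are controlled by the lower bound on cell sizes. The two displays give $\Gamma\le(L/\alpha)^{O(1)}$. Since $L=(2k)^{O(\ell^{t-1})}$, this is false when $C$ is large enough. ■

## Appendix D. Proofs of Theorems 2 and 4

Every finite subset of $\mathcal H_r$ has a $(t,N,k)$-representation with $N=n^{\lceil r/t\rceil}$ and $k=\lceil r/t\rceil+1$. To see this, choose a representative $\bar x$ for each sign pattern. Shift the thresholds slightly, keeping the labels of the representatives, so that none of them lies on a separating hyperplane.

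Cut each support into $t$ lists of length $\lceil r/t\rceil$, padding with zero weights. Let $i_a(f)$ name the $a$-th list. Let $g_a(i,x)$ consist of the coordinates of $\bar x$ in list $i$, followed by $1$. Let $u_a(f)$ consist of the corresponding weights, followed by $-\theta/t$.

We may assume that $\epsilon\le1$. Let $C_0$ be the constant of Theorem 6 for $t$ and $\epsilon/4$. Put
$$m=\big\lceil(C_1N\alpha^{-C_0})^{1+\epsilon}\big\rceil,$$
where $C_1$ is large in terms of $t$ and $\epsilon$. Since $k\le1+\log m$, we have $(2k)^{C_0(\log\log m)^{t-1}}\le m^{\epsilon/4}$. We also have $m^{1-\epsilon/2}\ge N\alpha^{-C_0}$. So the hypothesis $m^{1-\epsilon/4}\ge N\Gamma$ holds.

Put $\delta=1/\Gamma$. Then
$$\alpha^3\ge\delta\ge\alpha^{C_0}(2r)^{-O(\log^{t-1}(2r\log(n/\alpha)))},$$
and Theorem 6 gives the following statement for every distribution.

$(\ast)$ *If $\Pr[|\psi|\le1-\alpha]\ge\alpha$, then every subset of $\mathcal H_r$ whose distinct members satisfy $|\mathbf E[(f-\psi)(f'-\psi)]|<\delta$ has fewer than $m$ elements.*

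**Proof of Theorem 2** Apply $(\ast)$ with $\psi=0$ and $\alpha=1/2$. Take $C$ large enough that $\gamma<\delta$ and $m\le CN^{1+\epsilon}$. ■

**Proof of Theorem 4** We give a direct algorithm, because the distributions produced by boosting depend on the labels. We reach error $2\alpha$, and the theorem follows by halving $\alpha$.

Let $f$ be the target. The learner maintains $\psi:\mathbb R^n\to[-1,1]$, initially zero. In each round it draws a fresh unlabeled sample, with empirical distribution $\hat{\mathcal D}$.

The class $\mathcal H_r$ has VC dimension $O(r\log n)$. By uniform convergence, $\mathrm{poly}(r\log n/\delta)$ points suffice to estimate $\Pr[|\psi|\le1-\alpha]$ and all the quantities $\mathbf E[(f'-\psi)(f''-\psi)]$, for $f',f''\in\mathcal H_r$, to within $\delta/2$. With a sample of this size, the estimates hold in all of the $O(\delta^{-2})$ rounds with probability $0.99$. We assume that they do.

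The learner chooses tests $g:\mathbb R^n\to[-1,1]$ as follows.

1. If $\Pr_{\hat{\mathcal D}}[|\psi|\le1-\alpha]\ge\alpha$, it takes a maximal subset $\{f_i\}$ as in $(\ast)$ for $\hat{\mathcal D}$. Its tests are $g=(f_i-\psi)/2$. Some $f_i$ has $|\mathbf E_{\hat{\mathcal D}}[(f-\psi)(f_i-\psi)]|\ge\delta$. This follows from maximality if $f$ is outside the subset, and from $\mathbf E_{\hat{\mathcal D}}[(f-\psi)^2]\ge\alpha^3$ if it is inside. So some test has $|\mathbf E_{\mathcal D}[(f-\psi)g]|\ge\delta/4$.

2. Otherwise it uses the single test $g=\mathsf{sign}(\psi)$. In this case $\mathbf E_{\mathcal D}|\psi|\ge1-3\alpha$. If $g$ has error at least $2\alpha$, then $\mathbf E_{\mathcal D}[(\psi-f)g]\ge\alpha\ge\delta/4$.

For each test the learner queries $(y-\psi(x))g(x)/2$ with tolerance at most $\delta/32$. This estimates $\mathbf E_{\mathcal D}[(f-\psi)g]$ to within $\delta/16$. If every estimate is below $3\delta/16$ in absolute value, the learner outputs $\mathsf{sign}(\psi)$. By the two cases above, this hypothesis has error less than $2\alpha$.

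Otherwise, after possibly negating a test, it has found $g$ with $\mathbf E_{\mathcal D}[(f-\psi)g]\ge\delta/8$. It replaces $\psi$ by $\psi+\delta g/8$, clipped to $[-1,1]$. This lowers $\mathbf E_{\mathcal D}[(f-\psi)^2]$ by at least $\delta^2/64$.

That quantity starts at $1$, so there are at most $1+64/\delta^2$ rounds. Each round uses at most $m=O(N^{1+\epsilon}/\delta^2)$ queries. The stated bounds follow by taking $C$ large enough. ■
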